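\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Guaranteeing Envy-Free-Relations by Name\\ in Finite Contiguous Cake-Cutting Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree of guaranteed envy-freeness of Lindner and Rothe says how many envy-free-relations a proportional cake-cutting protocol achieves in the worst case. It does not say which ones. We ask how many relations can be promised \emph{by name}, before the protocol starts, if the whole cake is divided proportionally and each of the $n$ players receives one interval.

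For deterministic finite protocols and positive valuations, we show that the answer is $n^2/2$ up to an additive $O(n)$. For every prescribed ranking of the players, a finite protocol ensures that nobody envies a player of lower rank; we prove no bound on its number of queries. Conversely, no finite protocol can promise two-way envy-freeness along a cycle of four or more players, even if all other envy is allowed. Finally, a finite \emph{bounded} protocol can promise two named players that they will envy nobody, using $O(n^2)$ queries, and no finite bounded protocol can promise this to three.
\end{abstract}

\section{Introduction}

Cake-cutting is the study of how to share a divisible resource among players who value its parts differently. A division is \emph{proportional} if each of the $n$ players values his or her portion at $1/n$ or more, and it is \emph{envy-free} if nobody prefers another player's portion. When the resource is a period of time or a strip of land, the portions should also be \emph{contiguous}.

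If portions may consist of many pieces, envy-freeness can be achieved by a finite bounded protocol~\cite{AM}, and even with polynomially many queries~\cite{Aziz}. Contiguous envy-free divisions always exist~\cite{Str80,Woo}, but Stromquist~\cite{Str08} proved that for $n\ge3$ no finite protocol finds them. A contiguous protocol must therefore tolerate some envy. Lindner and Rothe~\cite{LR} proposed to rate a proportional protocol by its \emph{degree of guaranteed envy-freeness} (DGEF), the worst-case number of ordered pairs of players in which the first does not envy the second. They showed, for example, that the Last Diminisher protocol has a DGEF of $2+n(n-1)/2$.

Right after their definition, Lindner and Rothe caution that they count the guaranteed number of relations, and that no particular relation is being identified. The difference can be large. In the Last Diminisher protocol about half of all relations always hold, yet no player can be told in advance of a single player whom he or she will not envy. Such advance information is needed when envy matters only between certain people, as when no employee should envy a subordinate.

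We study the other reading, the number of relations that can be guaranteed by name. As far as we know, for finite contiguous proportional protocols the literature implies only that this number is at least $n-1$~\cite{ABR} and at most $n(n-1)-1$~\cite{Str08}. For deterministic protocols, and for positive valuations as in~\cite{LR}, we show that it lies between $n(n-1)/2$ and $(n+3)(n-1)/2$. The lower bound rests on an existence theorem that may be of independent interest: For any ranking of the players, there are contiguous divisions with arbitrarily small envy in which everyone \emph{strictly} prefers his or her portion to those of all players of lower rank. The resulting protocol is finite, but we do not know whether a bounded one can do the same. For bounded protocols we settle a related question: Exactly two named players can be promised freedom from all envy.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:named} defines the named DGEF and states the results. We present two protocols in Section~\ref{sec:protocols} and prove the impossibility results in Section~\ref{sec:impossible}. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} lists what remains open.

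\section{Preliminaries and Notation}\label{sec:prelim}

Let $[n]=\{1,\dots,n\}$, where $n\ge3$. The cake is $[0,1]$, and the players are $p_1,\dots,p_n$. Player $p_i$ values the interval $[y,z]$ at $F_i(z)-F_i(y)$, where $F_i$ is continuous and strictly increasing, $F_i(0)=0$, and $F_i(1)=1$. Strict monotonicity is the positivity axiom of~\cite{LR}, and it is assumed throughout. In Section~\ref{sec:impossible} we rescale the cake and its total value for convenience.

A \emph{partition} is a point of the simplex
\[
X=\{x=(x_0,\dots,x_n) : 0=x_0\le x_1\le\dots\le x_n=1\}.
\]
Its \emph{piece} $k$ is $[x_{k-1},x_k]$, which we call \emph{empty} if $x_{k-1}=x_k$. Let $V(x)$ be the matrix of values $V_{ik}(x)=F_i(x_k)-F_i(x_{k-1})$. A \emph{division} $(x,\pi)$ consists of a partition and a permutation of $[n]$, and gives piece $\pi(i)$ to $p_i$. Thus all our divisions are contiguous and allocate the whole cake.

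\begin{definition}
Let $(x,\pi)$ be a division and $V=V(x)$. Player $p_i$ \emph{envies} $p_j$ if $V_{i\pi(i)}<V_{i\pi(j)}$. The division is
\begin{enumerate}
\item \emph{proportional} if $V_{i\pi(i)}\ge1/n$ for all $i$, and \emph{strong fair} if all these inequalities are strict;
\item \emph{$\varepsilon$-envy-free} if $V_{i\pi(i)}\ge V_{ik}-\varepsilon$ for all $i,k$, and \emph{envy-free} if this holds with $\varepsilon=0$;
\item \emph{strictly ranked} if $V_{i\pi(i)}>V_{i\pi(j)}$ for all $i<j$.
\end{enumerate}
\end{definition}

A \emph{protocol} is a deterministic procedure that asks queries and then outputs a division. An \emph{evaluation} asks $p_i$ for $F_i(z)$, and a \emph{mark} asks $p_i$ for $F_i^{-1}(t)$. Either query reveals the value of one function $F_i$ at one point. This is the model of Robertson and Webb~\cite{RW}, each of whose queries can be simulated by two of ours. Players answer truthfully, computation is free, and the output may use arbitrary cut points. A protocol is \emph{finite} if it halts for all valuations, and \emph{finite bounded} if its number of queries is bounded by a function of $n$. It is \emph{proportional} if all its outputs are.

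\section{Named Degrees of Guaranteed Envy-Freeness}\label{sec:named}

\subsection{Named Envy-Free-Relations}

\begin{definition}
A \emph{promise} is a directed graph $G$ on $[n]$ without loops. A protocol \emph{keeps} $G$ if, for all valuations and all arcs $(i,j)$ of $G$, player $p_i$ does not envy $p_j$ in the output. The \emph{named DGEF} of a proportional protocol is the largest number of arcs of a promise that it keeps.
\end{definition}

The named DGEF is at most the DGEF, and it can be much smaller. Consider the Last Diminisher protocol~\cite{Ste}, with pieces taken from the left end so that portions are contiguous.

\begin{proposition}\label{prop:LD}
The Last Diminisher protocol has a named DGEF of zero.
\end{proposition}

\begin{proof}
Given $i\ne j$, choose valuations in which $z=F_i^{-1}(1/n)$ is smaller than the corresponding mark of every other player. Then $p_i$ leaves with $[0,z]$, and the rest of the run does not depend on $F_i$. Since $(n-1)/n>1/n$, we may let $p_i$ value the portion of $p_j$ at more than $1/n$.
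\end{proof}

\subsection{Promises That Proportional Protocols Can Keep}

\begin{theorem}\label{thm:yes}
\begin{enumerate}
\item Every acyclic promise is kept by a finite proportional protocol.
\item For any two named players, there is a proportional protocol with at most $2(n-1)^2$ queries in which these two envy nobody.
\end{enumerate}
\end{theorem}

A \emph{two-way cycle} of length $m$ consists of $m$ distinct players in cyclic order, with arcs in both directions between consecutive players.

\begin{theorem}\label{thm:no}
Let $n\ge4$.
\begin{enumerate}
\item No finite proportional protocol keeps a promise containing a two-way cycle of length at least four.
\item No finite bounded proportional protocol guarantees that three named players envy nobody.
\end{enumerate}
\end{theorem}

For $n=3$, the second statement follows from Stromquist's theorem. The first shows that eight named relations can be too many, however large $n$ is. We prove the two theorems in Sections~\ref{sec:protocols} and~\ref{sec:impossible}. They give the following answer to our question; see also Table~\ref{tab}.

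\begin{corollary}\label{cor}
The largest named DGEF $\nu(n)$ of a finite proportional protocol with contiguous portions satisfies
\[
\binom n2\le\nu(n)\le\binom n2+\left\lfloor\frac{3(n-1)}2\right\rfloor .
\]
\end{corollary}

\begin{proof}
The promise $\{(i,j):i<j\}$ is acyclic, which gives the lower bound. Now suppose that $G$ is kept, and let $H$ be the undirected graph of the pairs joined in both directions. Then $G$ has at most $\binom n2+|E(H)|$ arcs. By Theorem~\ref{thm:no}, every cycle of $H$ is a triangle, and hence no two triangles share an edge. Fix a maximal spanning forest of $H$. Each remaining edge forms a triangle with two forest edges, so there are at most $(n-1)/2$ remaining edges.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Protocol & Queries & Named DGEF & Established via\\
\hline\hline
Last Diminisher & bounded & $0$ & Proposition~\ref{prop:LD}\\ \hline
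One secretive player & bounded & $\ge n-1$ & \cite{ABR}\\ \hline
Figure~\ref{fig:two} & bounded & $\ge 2n-2$ & Theorem~\ref{thm:yes}\\ \hline
Figure~\ref{fig:rank} & finite & $\ge n(n-1)/2$ & Theorem~\ref{thm:yes}\\ \hline
Any protocol & finite & $\le (n+3)(n-1)/2$ & Corollary~\ref{cor}\\ \hline
\end{tabular}
\caption{Named DGEF of proportional protocols with contiguous portions.}\label{tab}
\end{table}

\section{Enhancing the Named Degree of Guaranteed Envy-Freeness}\label{sec:protocols}

Both of our protocols rely on one fixed-point lemma. For a matrix $u$, let $N(u)$ be obtained by subtracting from each row its maximum. Let $W_r$ be the compact set of $r\times n$ matrices with entries in $[-2,0]$ and a zero in every row. For $w\in W_r$, let $Z(w)=\{(i,k):w_{ik}=0\}$. We regard $Z(w)$ as a bipartite graph joining players to their favorite pieces.

\begin{lemma}\label{lem:fix}
Let $d_1,\dots,d_n>0$ have sum $r$. Let $u:X\times W_r\to\R^{r\times n}$ be continuous. Suppose that entries in the same row of $u(x,w)$ differ by at most $2$, and that no row attains its maximum at an empty piece of $x$. Then there are $(x,w)$ with $w=N(u(x,w))$ and a nonnegative matrix $\alpha$, supported on $Z(w)$, with row sums $1$ and column sums $d_1,\dots,d_n$.
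\end{lemma}

\begin{proof}
Let $Q$ be the set of nonnegative $r\times n$ matrices with row sums $1$. On the compact convex set $X\times[-2,0]^{r\times n}\times Q$, associate with $(x,w,\alpha)$ all triples $(x',w',\alpha')$ such that
\begin{itemize}
\item $x'$ maximizes $\sum_k(x'_k-x'_{k-1})(d_k-\sum_i\alpha_{ik})$ over $X$,
\item $w'=N(u(x,N(w)))$, and
\item $\alpha'\in Q$ is supported on $Z(N(w))$.
\end{itemize}
This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem~\cite{Kak}, it has a fixed point $(x,w,\alpha)$. There $w\in W_r$, so $N(w)=w$.

The deficits $d_k-\sum_i\alpha_{ik}$ sum to zero. If the deficit of piece $k$ were negative, it would not be the largest, so piece $k$ would be empty. Column $k$ of $\alpha$ would then vanish, making the deficit $d_k>0$. Thus all deficits are zero.
\end{proof}

\subsection{A Finite Bounded Protocol for Two Named Players}

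Let the named players be $p_1$ and $p_2$. In Figure~\ref{fig:two}, all other players make the marks of Steinhaus's Cut Your Own Piece protocol (see~\cite{LR}). We measure the cake by the valuation of $p_2$. In these coordinates, everything we need to know about $p_2,\dots,p_n$ is known exactly.

\begin{figure}[ht]
\centering
\begin{tabular}{|lp{115mm}|}
\hline
\textbf{Input:} & The cake and players $p_1,\dots,p_n$.\\
\textbf{Output:} & A proportional division in which $p_1$ and $p_2$ envy nobody.\\[1mm]
\textbf{Step 1.} & Each $p_j$, $j\ge3$, marks the points $F_j^{-1}(k/n)$, $0<k<n$.\\
\textbf{Step 2.} & Player $p_2$ evaluates these marks. Put $q_{jk}=F_2(F_j^{-1}(k/n))$ for $0\le k\le n$. For $x\in X$, say that $p_2$ \emph{accepts} the longest pieces, and that $p_j$, $j\ge3$, \emph{accepts} piece $k$ if it contains $[q_{j,k-1},q_{jk}]$.\\
\textbf{Step 3.} & Without further queries, find $x\in X$ such that, whichever piece is removed, the others can be matched to $p_2,\dots,p_n$ so that each accepts his or her piece.\\
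\textbf{Step 4.} & Player $p_2$ marks the points $F_2^{-1}(x_k)$, $0<k<n$. Cut the cake there.\\
\textbf{Step 5.} & Player $p_1$ evaluates the cuts and takes a most valuable piece. Assign the other pieces as in Step~3.\\
\hline
\end{tabular}
\caption{A finite bounded proportional protocol for two named players.}\label{fig:two}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:yes}(2)]
We first show that Step~3 is possible. Put
\[
u_{2k}(x)=x_k-x_{k-1},\qquad u_{jk}(x)=\min\{q_{j,k-1}-x_{k-1},\ x_k-q_{jk}\}\quad(j\ge3).
\]
All these numbers lie in $[-1,1]$. For $j\ge3$, player $p_j$ accepts piece $k$ exactly if $u_{jk}(x)\ge0$. This holds for the least $k\ge1$ with $x_k\ge q_{jk}$, and it fails for empty pieces. Hence every row attains its maximum only at accepted, nonempty pieces.

Apply Lemma~\ref{lem:fix} with $r=n-1$ and $d_k=(n-1)/n$. The column sums of $\alpha$ are less than $1$, so any $t\ge1$ of these players together accept at least $t+1$ pieces. By Hall's theorem, they can be matched after any one piece is removed.

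In the output, $p_1$ and $p_2$ hold most valuable pieces. Every other $p_j$ holds a piece containing an interval that is worth $1/n$ to $p_j$. The number of queries is $2(n-2)(n-1)+2(n-1)=2(n-1)^2$.
\end{proof}

\subsection{A Finite Protocol for Any Acyclic Promise}

After renumbering the players, an acyclic promise contains only arcs $(i,j)$ with $i<j$. The protocol in Figure~\ref{fig:rank} searches finer and finer grids for a suitable division. Its output is correct whenever it halts, and the difficulty is to show that it does halt. A grid can miss a division that depends on exact ties, so we need strict inequalities.

\begin{figure}[ht]
\centering
\begin{tabular}{|lp{115mm}|}
\hline
\textbf{Input:} & The cake and players $p_1,\dots,p_n$.\\
\textbf{Output:} & A proportional division in which $p_i$ does not envy $p_j$ whenever $i<j$.\\[1mm]
\textbf{Step 1.} & Each player marks his or her partition into $n$ pieces of equal value. All players evaluate all marks.\\
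\textbf{Step 2.} & If one of these $n$ partitions has an envy-free assignment, output that division and halt.\\
\multicolumn{2}{|l|}{Otherwise, repeat Steps 3 and 4 for $t=1,2,\dots$}\\
\textbf{Step 3.} & Player $p_1$ marks a partition into $2^t$ intervals of equal value. All players evaluate these marks.\\
\textbf{Step 4.} & If some division whose cuts are among these marks is strong fair and strictly ranked, output it and halt.\\
\hline
\end{tabular}
\caption{A finite proportional protocol with a named DGEF of at least $n(n-1)/2$.}\label{fig:rank}
\end{figure}

\begin{theorem}\label{thm:strict}
For all positive valuations and every $\varepsilon>0$, there is a strictly ranked $\varepsilon$-envy-free division.
\end{theorem}

One would like to start from an envy-free division and enlarge the portions of high-ranking players slightly. However, this shifts other portions, and different players may disagree on whether a shifted portion has gained or lost value. Instead, we add small fictitious bonuses to the values. Each player attaches at least as large a bonus to the pieces that may go to lower-ranking players as to the pieces that may become his or her own. We show that the bonuses can be chosen so that the resulting division has a \emph{unique} envy-free assignment. It is then easy to make the preferences strict.

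We need some notation. Write $W=W_n$. A \emph{graph} is a set $S\subseteq[n]\times[n]$, viewed as a bipartite graph on all $n$ players and all $n$ pieces. Call $S$ \emph{ambiguous} if it is connected and has at least two perfect matchings. Let $S^*$ be the union of the perfect matchings of $S$, and put
\[
A_i=\{k:(i,k)\in S^*\},\qquad D_i=\bigcup_{j>i}A_j,\qquad E_i=A_i\cap D_i .
\]
Thus $E_i$ consists of the pieces that may go to $p_i$ and may also go to a player of lower rank. Define
\begin{align*}
C_S&=\{b\in\R^{n\times n}: b_{ik}\le b_{i\ell}\text{ for all }i,\ k\in A_i,\ \ell\in D_i\},\\
L_S&=\{b\in\R^{n\times n}: b_{ik}=b_{i\ell}\text{ for all }i\text{ and }k,\ell\in E_i\},\\
T_S&=\{x\in X:V(x)\in L_S\},\\
W_S&=\{w\in W:Z(w)\supseteq S\}.
\end{align*}
The convex cone $C_S$ is contained in the linear space $L_S$, and $S'\subseteq S$ implies $C_S\subseteq C_{S'}$. The space $L_S$ contains all matrices with constant rows. Hence its subspace $L_S^0$ of matrices with zero row sums has dimension $\dim L_S-n$.

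Bonuses from $C_S$ cannot break ties of $p_i$ within $E_i$. The next lemma, the heart of the proof, says that the set $T_S$ on which all these ties occur is small.

\begin{lemma}\label{lem:count}
If $S$ is ambiguous, then $T_S\times W_S$ is homeomorphic to a compact subset of $\R^D$ for some $D<\dim L_S^0$.
\end{lemma}

\begin{proof}
Let $s$ be the number of players with $E_i\ne\emptyset$, and let $c$ be the number of pieces that belong to no $E_i$. A piece $k$ belongs to $E_i$ for all its neighbors $i$ in $S^*$ except the one with the largest index. Therefore $\sum_i|E_i|=|S^*|-n$, and
\begin{equation}\label{eq:dim}
\dim L_S^0=n^2-\Bigl(\sum_i|E_i|-s\Bigr)-n=n^2-|S^*|+s .
\end{equation}
Each of the $c$ exceptional pieces has just one edge in $S^*$. This edge lies in every perfect matching, so it is a component of $S^*$. As there are two perfect matchings, $S^*$ has at least one further component. Since $S$ is connected,
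\begin{equation}\label{eq:edges}
|S|\ge|S^*|+c .
\end{equation}

For $x\in T_S$, let $\theta(x)\in\R^{s+c}$ list, for each nonempty $E_i$, the common value to $p_i$ of the pieces in $E_i$, followed by the lengths of the $c$ exceptional pieces. Suppose that $x,x'\in T_S$ satisfy $\theta(x)\le\theta(x')$ in every coordinate. For each $k$ there is then a strictly increasing function $F$, either some $F_i$ or the identity, with
\[
F(x_k)-F(x_{k-1})\le F(x'_k)-F(x'_{k-1}).
\]
Starting from $x_0=x'_0$, induction gives $x_k\le x'_k$ for all $k$. Starting from $x_n=x'_n$, it gives $x_k\ge x'_k$ for all $k$. Thus $x=x'$.

In particular, $\theta(x)-\theta(x')$ is a multiple of $(1,\dots,1)$ only if $x=x'$. Taking $\theta$ modulo this vector gives a continuous injection, and hence an embedding, of the compact set $T_S$ into $\R^{s+c-1}$. The set $W_S$ is a cube of dimension $n^2-|S|$. By \eqref{eq:dim} and~\eqref{eq:edges}, the number $D=s+c-1+n^2-|S|$ is less than $\dim L_S^0$.
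\end{proof}

We combine this count with a standard general-position fact (cf.~\cite{HW}).

\begin{lemma}\label{lem:gp}
Let $Y\subseteq\R^D$ be compact, and let $L$ be a real vector space with $D<\dim L<\infty$. Every continuous map $Y\to L$ is a uniform limit of continuous maps without zeros.
\end{lemma}

\begin{proof}
Approximate the map by a polynomial map $\R^D\to L$. Its image has measure zero. Subtract a small vector that is not in this image.
\end{proof}

A \emph{bonus} is a continuous map $b:X\times W\to\R^{n\times n}$ with $b(x,w)\in C_{Z(w)}$ for all $(x,w)$. We write $\|b\|$ for the largest absolute value attained by an entry. A \emph{solution} of $b$ is a pair $(x,w)$ with
\[
w=N\bigl(V(x)+b(x,w)\bigr).
\]

\begin{lemma}\label{lem:avoid}
For every $\delta>0$, there is a bonus $b$ with $\|b\|<\delta$ that has no solution $(x,w)$ for which $Z(w)$ is ambiguous.
\end{lemma}

\begin{proof}
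Say that $b$ \emph{avoids} $S$ if it has no solution in $X\times W_S$. Note that having no solution in a given compact set is preserved under uniformly small changes of $b$.

The zero map is a bonus. Among the bonuses of norm less than $\delta$, choose $b$ to avoid as many ambiguous graphs as possible. Suppose that some ambiguous graph is not avoided, and let $S$ be an inclusion-maximal one. We construct a bonus that also avoids $S$.

\emph{Localizing the change.}
Let $\psi(w)=\min_{(i,k)\notin S}|w_{ik}|$, with $\psi=1$ if $S$ is complete. Every proper supergraph of $S$ is ambiguous, and hence avoided. So $\psi$ is positive on the compact set of solutions in $X\times W_S$. Choose $\gamma>0$ such that $b$ has no solution in the compact set
\[
K=\{(x,w)\in X\times W_S:\psi(w)\le\gamma\},
\]
and put $\chi=\min\{1,\psi/\gamma\}$. If $\chi(w)>0$, then $Z(w)\subseteq S$ and so $C_S\subseteq C_{Z(w)}$. Therefore $b+\chi a$ is a bonus for every continuous $a:X\times W\to C_S$. Choose $\lambda>0$ so small that, whenever $\|a\|\le2\lambda$, this bonus has norm less than $\delta$, avoids every graph that $b$ avoids, and has no solution in $K$.

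\emph{Choosing the change.}
Let $a^0_{ik}$ be $-1$ for $k\in A_i\setminus D_i$, be $1$ for $k\in D_i\setminus A_i$, and be $0$ otherwise. Then $a^0\in L_S$. If $k\in A_i$ and $\ell\in D_i$, then either $k,\ell\in E_i$ or $a^0_{i\ell}-a^0_{ik}\ge1$. Consequently,
\begin{equation}\label{eq:cone}
\lambda a^0+a^1\in C_S\qquad\text{for all }a^1\in L_S\text{ with }\|a^1\|\le\lambda/2 .
\end{equation}
Let $\Pi$ subtract from each row of a matrix its mean, so that $\Pi$ projects $L_S$ onto $L_S^0$. For $w\in W_S$ we have $w\in L_S$ and $b(x,w)\in C_{Z(w)}\subseteq C_S\subseteq L_S$. Hence
\[
g(x,w)=\Pi\bigl(V(x)+b(x,w)+\lambda a^0-w\bigr)
\]
maps $Y=T_S\times W_S$ into $L_S^0$. By Lemmas~\ref{lem:count} and~\ref{lem:gp}, there is a continuous $a^1:Y\to L_S^0$ with $\|a^1\|\le\lambda/2$ such that $g+a^1$ has no zero. Extend $a^1$ to a continuous map $X\times W\to L_S^0$ with the same bound, using Tietze's theorem followed by a radial retraction. Put $a=\lambda a^0+a^1$. By~\eqref{eq:cone}, this map takes values in $C_S$, and $\|a\|\le2\lambda$.

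\emph{The new bonus avoids $S$.}
Suppose that $(x,w)\in X\times W_S$ is a solution of $b+\chi a$. It is not in $K$, so $\chi(w)=1$. Thus the matrix
\[
V(x)+b(x,w)+a(x,w)-w
\]
has constant rows. This matrix and its last three terms lie in $L_S$, so $V(x)$ does too. Hence $(x,w)\in Y$. Applying $\Pi$ gives $(g+a^1)(x,w)=0$, which is impossible. So $b+\chi a$ avoids more ambiguous graphs than $b$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Take $b$ from Lemma~\ref{lem:avoid} with $\delta=\min\{\varepsilon/2,1/(2n)\}$. With $\pi$ and $\pi'$ ranging over permutations, define
\[
\varphi_\pi(w)=\min_{\pi'\ne\pi}\sum_j|w_{j\pi'(j)}|,\qquad
\tilde b_{ik}(x,w)=b_{ik}(x,w)+\mu\sum_{\pi:\,\pi(i)\ne k}\varphi_\pi(w),
\]
where $\mu>0$ is so small that $\|\tilde b\|<\delta$. Note that $\varphi_\pi(w)>0$ exactly if $Z(w)$ has no perfect matching other than $\pi$.

In $u=V+\tilde b$, an empty piece has value less than $\delta$, while every row has an entry greater than $1/n-\delta\ge\delta$. So Lemma~\ref{lem:fix} applies with $r=n$ and
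\[
d_1=2-\tfrac1n,\qquad d_2=\dots=d_n=1-\tfrac1n .
\]
Let $x$, $w$, and $\alpha$ be as in that lemma. The sum of any $t\ge1$ of the numbers $d_k$ is less than $t+1$, and it is an integer only if $t=n$. By the first fact and Hall's theorem, $Z(w)$ has a perfect matching $\pi$. By the second, $Z(w)$ is connected, since the column sums of $\alpha$ in a component add up to its number of players.

If $Z(w)$ had another perfect matching, then $\tilde b(x,w)=b(x,w)$. The pair $(x,w)$ would be a solution of $b$ with $Z(w)$ ambiguous, which is excluded. So $\pi$ is unique. Hence $\varphi_\pi(w)>0$, and $\varphi_{\pi'}(w)=0$ for $\pi'\ne\pi$. Together with $b(x,w)\in C_{Z(w)}$, this gives $\tilde b_{i\pi(i)}<\tilde b_{i\pi(j)}$ at $(x,w)$ for all $i<j$. Finally, $w_{i\pi(i)}=0$ means that
\[
V_{i\pi(i)}(x)-V_{ik}(x)\ \ge\ \tilde b_{ik}(x,w)-\tilde b_{i\pi(i)}(x,w)\qquad\text{for all }k .
\]
The right-hand side always exceeds $-2\delta\ge-\varepsilon$, and it is positive for $k=\pi(j)$ with $j>i$.
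\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:yes}(1)]
Suppose that the protocol in Figure~\ref{fig:rank} does not halt in Step~2. For each integer $h\ge1$, take a strictly ranked $(1/h)$-envy-free division. A subsequence has a constant assignment $\pi$ and converges to an envy-free division $(x,\pi)$.

If some player valued his or her portion in $(x,\pi)$ at $1/n$ or less, that player would value all pieces at exactly $1/n$. Then $x$ would be one of the partitions of Step~1, and Step~2 would have succeeded. So $(x,\pi)$ is strong fair. Hence some member of the subsequence is both strong fair and strictly ranked. Both properties survive small movements of the cuts. The marks of Step~3 become dense as $t$ grows, so Step~4 eventually succeeds.
\end{proof}

\begin{remark}
If the protocol halts in Step~4, the pieces need not be assigned at all. When the players choose in the order $p_1,\dots,p_n$, each has a unique favorite among the remaining pieces, and even the last one receives more than $1/n$. The proof also shows that $\varepsilon$-envy-freeness, for any fixed $\varepsilon>0$, can be added to the test in Step~4.
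\end{remark}

\section{Proof of Theorem~\ref{thm:no}}\label{sec:impossible}

In both parts we construct valuations for which several envy margins add up to zero. The promise forces these margins to vanish, or nearly so, and an adversary hides the cuts at which they do.

\subsection{Two-Way Cycles}

Let the cycle be $p_1,\dots,p_m$, where $4\le m\le n$. We take the cake to be $[0,n]$ with total value $n$, so a proportional share is worth $1$.

Let $\rho$ be the permutation of $[m]$ that exchanges $m-2$ and $m-1$ and fixes the rest, and put $\rho(m+1)=\rho(1)$. We say that piece $\rho(r)$ has \emph{label} $r\in[m]$, and that $p_i$, $i\le m$, \emph{favors} pieces $\rho(i)$ and $\rho(i+1)$. For $i,r\in[m]$ put
\[
\beta_{ir}=-(r-i)(r-i-1)\quad(i<m),\qquad
\beta_{mr}=\begin{cases}0&\text{if }r\in\{1,m\},\\-m^2&\text{otherwise.}\end{cases}
\]
Let $a_{i\rho(r)}=\beta_{ir}+c_i$ for $r\in[m]$ and $a_{ik}=-1$ for $k>m$, where $c_i$ is chosen so that $\sum_{k=1}^n a_{ik}=0$. For $0\le k\le n$, let $U_k=(k-\frac14,k+\frac14)\cap[0,n]$. Let $h_i$ be the continuous function that equals $\sum_{\ell\le k}a_{i\ell}$ on $U_k$ and is linear between consecutive sets $U_k$. The players on the cycle have valuations
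\[
F_i(z)=z+\eta h_i(z)+e_i(z).
\]
Here each $e_i$ is $\frac14$-Lipschitz, vanishes outside $U_1\cup\dots\cup U_{m-1}$, and satisfies $|e_i|\le\eta/8$. We fix $\eta\in(0,\frac18)$ so small that each $\eta h_i$ is $\frac14$-Lipschitz and that $|F_i(z)-z|\le1/(16m)$ always holds. In particular, the valuations are positive. Each $p_j$ with $j>m$ has a fixed positive valuation under which $J_j=[j-1,\,j-1+\eta/2]$ is worth more than $n-1$.

The margin of $p_i$, $i\le m$, between the two favored pieces is
\[
\tau_i(x)=V_{i\rho(i)}(x)-V_{i\rho(i+1)}(x)=\sum_{k=1}^m s_{ik}F_i(x_k).
\]
The integer coefficient $s_{ik}$ is nonzero exactly if $p_i$ favors piece $k$ or piece $k+1$. Call the valuations \emph{balanced} if $\sum_i s_{ik}e_i=0$ on $U_k$ for each $k\in[m-1]$.

\begin{lemma}\label{lem:cycle}
For balanced valuations, every proportional division without envy between neighbors on the cycle has $x_k\in U_k$ for all $k\le m$ and $\tau_1(x)=\dots=\tau_m(x)=0$.
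\end{lemma}

\begin{proof}
We first claim that $p_1,\dots,p_m$ hold the first $m$ pieces and that $x_m\le m+\eta/2$. This is trivial if $n=m$. Otherwise, the portion of each $p_j$ with $j>m$ overlaps $J_j$ in positive length. So it ends after $m$, and no other portion contains $J_j$. If the portion of a player on the cycle began in $[k-1,k)$ with $k>m$, it would lie in $[k-1,k+\eta/2]\cap[0,n]$ and be worth at most $1-\eta/2$. Thus these portions all begin before $m$, and none contains $J_{m+1}$. The claim follows.

Each of the first $m$ pieces has length at least $1-1/(8m)$. Hence $k-\frac18\le x_k\le k+\frac18+\frac\eta2$, and so $x_k\in U_k$, for all $k\le m$. It follows that
\begin{equation}\label{eq:values}
V_{ik}(x)=x_k-x_{k-1}+\eta a_{ik}+e_i(x_k)-e_i(x_{k-1})\qquad(i,k\le m).
\end{equation}

Let $r_i$ be the label of the portion of $p_i$. Add the two no-envy inequalities of neighbors $p_i$ and $p_j$. The lengths cancel, and the eight terms involving $e_i$ or $e_j$ contribute at most $\eta$. Therefore
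\[
\beta_{ir_i}-\beta_{ir_j}+\beta_{jr_j}-\beta_{jr_i}\ge-1 .
\]
For $j=i+1<m$ the left-hand side is $2(r_{i+1}-r_i)$, so $r_1<\dots<r_{m-1}$. If $1<r_m<m$, then $r_1=1$, and for $(i,j)=(1,m)$ the left-hand side is $(r_m-1)(r_m-2)-m^2<-1$. Thus $r_m\in\{1,m\}$.

If $r_m=m$, every $p_i$ holds piece $\rho(i)$ and a neighbor holds piece $\rho(i+1)$, so all $\tau_i(x)\ge0$. If $r_m=1$, every $p_i$ holds piece $\rho(i+1)$ and a neighbor holds piece $\rho(i)$, so all $\tau_i(x)\le0$. But $\sum_i\tau_i(x)=0$ by~\eqref{eq:values}: The lengths cancel around the cycle, $a_{i\rho(i)}=a_{i\rho(i+1)}$, and the valuations are balanced.
\end{proof}

Players $p_1,\dots,p_{m-2}$ do not favor piece $m$. Their margins therefore depend only on $x_1,\dots,x_{m-1}$.

\begin{lemma}\label{lem:three}
For each $k\in[m-1]$, at least three players have $s_{ik}\ne0$, and at least two of them have $i\le m-2$.
\end{lemma}

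\begin{proof}
Pieces $k$ and $k+1$ are favored by different pairs of players, which proves the first claim. Each of the first $m$ pieces, other than $1$, $m-2$, and $m$, is favored by two players with $i\le m-2$. The set $\{1,m-2,m\}$ contains both $k$ and $k+1$ only if $m=4$ and $k=1$. In that case $p_1$ favors piece $1$ and $p_2$ favors piece $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}(1)]
Suppose that there is such a protocol. An adversary maintains balanced valuations, starting with all $e_i=0$, and a finite set of \emph{frozen} points, initially empty. No $F_i$ is ever changed at a frozen point. The invariant is:
\begin{quote}
No tuple of frozen points in $U_1\times\dots\times U_{m-1}$ satisfies $\tau_1=\dots=\tau_{m-2}=0$.
\end{quote}

A query to $p_j$ is answered by the current valuations, and reveals $F_j$ at some point $z$. Suppose that $z$ is not yet frozen and lies in $U_k$ with $k\in[m-1]$. By Lemma~\ref{lem:three}, there are distinct indices $i\le m-2$ and $i'\le m$, both different from $j$, with $s_{ik}s_{i'k}\ne0$. Take a tent function $\phi$ with $\phi(z)=1$ whose support lies in $U_k$ and contains no frozen point. Add $\lambda s_{i'k}\phi$ to $e_i$, and subtract $\lambda s_{ik}\phi$ from $e_{i'}$.

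This preserves balance and all answers, including the current one. Freezing $z$ creates finitely many new tuples. At each of them, $\tau_i$ has changed by $\lambda s_{ik}s_{i'k}$, so all but finitely many $\lambda$ preserve the invariant. At the $t$th query, choose such a $\lambda$ so small that both added functions have absolute value and Lipschitz constant at most $2^{-t}\eta/8$. The bounds on the $e_i$ then hold throughout. Now freeze $z$. In all other cases, freeze $z$ without changing the valuations.

If the protocol halts, treat its cut points as further evaluations. The resulting valuations agree with all answers, so the protocol gives the same output on them. By the invariant, this output contradicts Lemma~\ref{lem:cycle}. If the protocol never halts, the functions $e_i$ converge uniformly. Their limits define positive valuations that agree with all answers, so the protocol is not finite.
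\end{proof}

\subsection{Three Named Players}

Let $p_1,p_2,p_3$ be the named players. The cake consists of a left, a middle, and a right part. The left and right parts each have a coordinate ranging over $[-11,11]$; in this subsection, $x$ and $y$ denote these two coordinates. Let $e$ be a $\frac1{10}$-Lipschitz function that vanishes outside $(-1,1)$, so that $|e|\le\frac1{10}$. On $[-10,10]$ put
\begin{align*}
f_1(x)&=x-2+e(x), & f_2(x)&=x+1-e(x), & f_3(x)&=2x+2,\\
g_1(y)&=2y-2, & g_2(y)&=y-1, & g_3(y)&=y+2 .
\end{align*}
Extend these increasing functions linearly on the two end intervals so that they equal $\pm100$ at $\pm11$.

For $i\le3$, player $p_i$ values the left part up to $x$ at $100+f_i(x)$, and the right part up to $y$ at $100+g_i(y)$. Each outer part is thus worth $200$. The middle part has a uniformly spread value $\delta$, where $0<\delta\le1/(100n)$. Every other player has a fixed positive valuation with more than the fraction $(n-1)/n$ of its value in the middle part.

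\begin{lemma}\label{lem:root}
In every proportional division in which $p_1,p_2,p_3$ envy nobody, the first cut is a point $x$ of the left part with $|3x-e(x)|\le3\delta$.
\end{lemma}

\begin{proof}
There is at least one unnamed player, and the portion of each such player overlaps the middle part. So the portion of each named player overlaps exactly one outer part, and lies to the left or to the right of all unnamed players' portions. If all three were on one side, an unnamed player would hold the entire opposite part, and the outermost named player would be envious.

So two named players are on one side and one is on the other. The outer one of the two receives less than $200$, and hence no portion contains an entire outer part. In particular, the first cut is a point $x$ of the left part, and the last cut is a point $y$ of the right part. We write $f_i$, $g_i$, and $e$ for the values at these points.

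\textbf{Case 1: Two named players are on the left.}
Let $p_a,p_b,p_c$ hold the first, second, and last piece. The second piece is worth at most $100-f_b+\delta$ to $p_b$. For $i\le3$, the last piece is worth $100-g_i$ to $p_i$, and the piece before it is worth at least $100+g_i$. Thus
\[
f_a\ge|g_a|,\qquad \delta-f_b\ge|g_b|,\qquad f_c+g_c\le0 .
\]
From $f_a\ge0$ and $f_b\le\delta$ we get $|x|\le3$. Then $|g_a|\le8$, so $|y|\le10$ and the formulas above apply.

If $a=1$, then $x\ge2$ and $f_b>\delta$, which is impossible. If $\{a,b\}=\{2,3\}$, the identity $f_3=2f_2+2e$ gives $2|g_2|+|g_3|\le2|e|+2\delta<1$, contradicting $g_3-g_2=3$. So $b=1$. If $a=2$ and $c=3$, then $f_3+g_3=(f_2+g_2)+f_2+2e+3>0$, which is again impossible. Hence $(a,b,c)=(3,1,2)$, and each of the numbers
\[
\Delta_1=f_1-g_1=x+e-2y,\quad \Delta_2=f_2+g_2=x-e+y,\quad \Delta_3=g_3-f_3=y-2x
\]
is at most $0$, except that $\Delta_1$ may be as large as $\delta$.

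\textbf{Case 2: Two named players are on the right.}
Let $p_a,p_b,p_c$ hold the last, second-to-last, and first piece. In the same way,
\[
-g_a\ge|f_a|,\qquad \delta+g_b\ge|f_b|,\qquad f_c+g_c\ge0 .
\]
These give $|y|\le3$, then $|f_a|\le8$, and so $|x|\le10$.

If $a=3$, then $y\le-2$ and $g_b<-\delta$, which is impossible. If $\{a,b\}=\{1,2\}$, the identity $g_1=2g_2$ gives $|f_1|+2|f_2|\le2\delta$, contradicting $f_2-f_1=3-2e$. So $b=3$. If $a=2$ and $c=1$, then $f_1+g_1=(f_2+g_2)+g_2+2e-3<0$, which is impossible. Hence $(a,b,c)=(1,3,2)$, and we obtain $\Delta_1\ge0$, $\Delta_2\ge0$, and $\Delta_3\ge-\delta$.

Since $\Delta_1+\Delta_2+\Delta_3=0$, in both cases all $|\Delta_i|\le\delta$. Finally, $3x-e=\Delta_1+2\Delta_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}(2)]
Suppose that such a protocol asks at most $q$ queries. Put $\kappa=1/(100(q+1))$ and $\delta=\kappa^{q+1}/n$. An adversary maintains a function $e$, a point $\xi$ with $e(\xi)=3\xi$, and an interval $(\xi-r,\xi+r)\subseteq(-1,1)$ of the left part in which no value has been revealed. Initially $e=0$, $\xi=0$, and $r=1$.

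Whether a query concerns a point of $(-1,1)$ in the left part does not depend on $e$. If it does not, its answer is independent of $e$ as well. If it does, that point $z$ is determined by an equation
\[
z+\sigma e(z)=t,
\]
where $\sigma\in\{-1,0,1\}$ and $t$ depend only on the query. Here $\sigma=1$ for a mark of $p_1$, $\sigma=-1$ for a mark of $p_2$, and $\sigma=0$ otherwise.

Before answering such a query, the adversary chooses $\xi'=\xi\pm\kappa r$ at distance at least $\kappa r$ from $t/(1+3\sigma)$. It adds to $e$ a tent function with center $\xi'$, half-width $r/2$, and height $3\xi'-e(\xi')$. This changes no earlier answer. The height is at most $4\kappa r$ in absolute value, so the Lipschitz constant of $e$ grows by at most $8\kappa$. It stays below $\frac1{10}$ through $q+1$ such steps.

The query is answered with the new function, which satisfies $e(\xi')=3\xi'$. The map $z\mapsto z+\sigma e(z)$ sends $\xi'$ to $(1+3\sigma)\xi'$, and its Lipschitz constant is at most $1+|\sigma|/10\le|1+3\sigma|$. Therefore
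\[
|z-\xi'|\ge\frac{|t-(1+3\sigma)\xi'|}{|1+3\sigma|}\ge\kappa r .
\]
The adversary can thus continue with $\xi'$ and $\kappa r$ in place of $\xi$ and $r$.

When the protocol halts, treat its first cut $x$ as one more evaluation. The final valuations agree with all answers, so Lemma~\ref{lem:root} applies to the output. But $|x-\xi|\ge\kappa^{q+1}$, and hence $|3x-e(x)|\ge2|x-\xi|>3\delta$, a contradiction.
\end{proof}

\section{Related Work and Discussion}\label{sec:related}

Lindner and Rothe~\cite{LR} achieve a DGEF of $\lceil n^2/2\rceil+1$ for $n\ge5$. Their protocol is bounded, its portions need not be contiguous, and the relations it secures depend on the order in which the players drop out. Figure~\ref{fig:rank} reaches the same leading term with contiguous portions and with relations fixed in advance, but it gives up the bound on the queries. Brams, Jones, and Klamler~\cite{BJK} limit the number of players that any one player may envy, again without naming them.

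Forbidding envy along the arcs of a given graph is the notion of local envy-freeness, studied by Abebe, Kleinberg, and Parkes~\cite{AKP}, by Bei, Qiao, and Zhang~\cite{BQZ}, and by Ghalme et al.~\cite{GHMR}. That notion asks neither for contiguity nor for a share of $1/n$. Without the latter, acyclic graphs are easy (cf.~\cite{AKP}), since the players can choose from any partition in a topological order. Without contiguity, an envy-free protocol keeps every promise. Our problem arises only when both are required.

The closest positive result we know of is due to Arunachaleswaran, Barman, and Rathi~\cite[Theorem~6]{ABR}. They compute a contiguous partition without consulting one ``secretive'' player, such that the others receive proportional shares whichever piece that player takes. Thus one named player envies nobody. Theorems~\ref{thm:yes}(2) and~\ref{thm:no}(2) raise this number to two and show that two is optimal for bounded protocols. The existence statement behind Step~3 of Figure~\ref{fig:two} is an instance of the secretive-player theorem of Woodall~\cite{Woo} and Asada et al.~\cite{AFP}. Combining a fixed-point theorem with Hall's theorem also goes back to Woodall. What we add to this method is the use of bonuses that depend on the graph of favorite pieces, together with the count in Lemma~\ref{lem:count}. Testing the players' equal-value partitions first, as in Figure~\ref{fig:rank}, parallels the treatment of contiguous strong fair divisions by Jank\'o et al.~\cite{JJSY}.

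Our hard instances descend from Stromquist's rigid measure systems~\cite{Str08}, in which three players are tied cyclically between pairs of pieces and an adversary keeps moving the solution. Br\^anzei and Nisan~\cite{BN} made that argument quantitative. Giving each player two preferred regions, in a cyclic order different from the physical one, and summing envy comparisons are devices used in the hardness results of Mackenzie and Suzuki~\cite{MS}, who credit them to Kawase, Roy, and Sanpui. These works constrain the envy between all pairs of players. In Theorem~\ref{thm:no}, the few promised relations and proportionality must alone determine where the players are placed. Moreover, the hidden solution must remain hidden when unconstrained players are available to absorb trimmings.

\section{Conclusions}\label{sec:concl}

For positive valuations, a deterministic finite proportional protocol with contiguous portions can guarantee asymptotically half of all envy-free-relations by name, and no more. Every acyclic set of relations can be promised, whereas a two-way cycle of length four or more cannot. A finite bounded protocol can free two named players from all envy, but not three.

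Our bounds on $\nu(n)$ differ by $\lfloor3(n-1)/2\rfloor$, and we have not characterized the promises that can be kept. In particular, we do not know whether, for $n\ge4$, an unbounded finite protocol can free three named players from all envy. The question we find most interesting concerns finite bounded protocols, for which our lower bound on the named DGEF is only $2n-2$: Can they keep every acyclic promise?

\end{document}
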